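\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsfonts}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newenvironment{proof}{\par\noindent{\em Proof.}}{$\hfill\Box$\par\medskip}
\newcommand{\ML}{M_{\mathrm{LCFS}}}
\newcommand{\MP}{M_{\mathrm{PS}}}

\begin{document}

\title{Extremal properties of preemptive LCFS for maximum queue lengths in
symmetric $M/G/1$ queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
All symmetric service disciplines give the $M/G/1$ queue the same stationary
queue length, but not the same maximum queue length during a busy period. We
show that, among these disciplines, preemptive-resume LCFS makes the maximum
stochastically largest when the service-time density is log-concave, and
stochastically smallest when it is completely monotone. In the second case
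processor sharing makes it largest. For general service times LCFS need not be
extremal, but under every symmetric discipline the maximum is stochastically
bounded by that of the $M/D/1$ LCFS queue with the same load.
\end{abstract}

\noindent\textbf{AMS Subject Classification}: Primary 60K25, Secondary 60E15,
90B22.\medskip

\noindent\textbf{Keywords}: maximum queue length, busy period, symmetric queues,
LCFS, processor sharing, log-concavity, insensitivity, buffer overflow

\section{Introduction}

A designer who sizes a buffer by its loss rate has no reason to prefer one
symmetric service discipline to another. This class, studied by Kelly (1979),
contains preemptive-resume last-come first-served (LCFS) and processor sharing
(PS), and all its members have the same stationary queue length. A finer
criterion is the probability that a busy period passes without any loss. For a
buffer of size $b$ this is $P(M\le b)$, where $M$ is the maximum queue length
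during a busy period of the infinite-buffer queue. Koole, Nuyens, and Righter
(2004, Corollary 3.3) show that for the $M/G/1$ LCFS queue with arrival rate
$\lambda$ and generic service time $S$,
\begin{equation}\label{knr}
P(\ML\le b)=Ee^{-\lambda P(\ML>b-1)S},\qquad b\ge1,
\end{equation}
where $P(\ML>0)=1$. They deduce that more variable service times make $\ML$
stochastically smaller, and they contrast this with the insensitivity of the
stationary queue length.

We keep the service-time distribution fixed and vary the discipline. Does $M$
distinguish between symmetric disciplines, and if so, where does LCFS stand
among them? Throughout, customers arrive one at a time, $S>0$ has mean $m$, and
$\rho=\lambda m<1$. Let $M$ be the maximum under an arbitrary symmetric
discipline. Let $\ML$ and $\MP$ be the maxima under LCFS and PS with the same
$\lambda$ and $S$, and let $M_D$ be the maximum under LCFS when $S$ is replaced
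by the constant $m$. We prove the following.

\begin{description}
\item[(i)] If $S$ has a log-concave density, then $M\le_{st}\ML$.
\item[(ii)] If $S$ has a completely monotone density, then
$\ML\le_{st}M\le_{st}\MP$.
\item[(iii)] For every distribution of $S$, $M\le_{st}M_D$.
\end{description}

Our main result is (i). In (i) and (iii) we also determine, for each $b$, when
the two overflow probabilities are equal. For gamma and Weibull service times,
(i) and (ii) cover all parameter values: LCFS is the worst symmetric discipline
if the shape parameter is at least 1, and the best if it is at most 1. In each
case the recursion (\ref{knr}) gives an attained bound for the whole class of
disciplines. Some condition on the shape of the distribution is needed. We give
service times with arbitrarily small coefficient of variation for which LCFS is
neither best nor worst.

We know of no earlier ordering of $M$ between symmetric disciplines. Such an
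ordering cannot be read off from the queue length at a single time: if the queue
starts empty, then its length at time $t$ has the same distribution under all
symmetric disciplines (Kella, Zwart, and Boxma, 2005; Fralix and Zwart, 2011).
The closest comparison concerns the foreground-background discipline, which is
not symmetric. For log-convex densities it minimizes the queue-length process
among disciplines that do not know the service times (Righter, 1994). Nuyens
(2004) uses this to bound its overflow probability by the one obtained from
(\ref{knr}), and hence by $\rho^b$. For cycle maxima in other queueing models,
see Asmussen (1998) and Boucherie (2022).

The proofs of (i) and (iii) combine a change of measure with Jensen's
inequality, as is usual for lower bounds in large deviations (Dembo and
Zeitouni, 1998). For (i) we also average quantile functions, a device from the
transport proof of the Pr\'ekopa--Leindler inequality (see McCann, 1997). The
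new point is that if one uses the quantiles of the \emph{size-biased}
service-time distributions, then the changed queue still has a product form. The
proof of (ii) uses Rayleigh's shorting principle for electrical networks.

Section 2 contains the definitions and the product form. Section 3 treats the
three classes of service times in turn, and Section 4 gives some numerical
values.

\section{Preliminaries}

We write $X\le_{st}Y$ if $P(X>t)\le P(Y>t)$ for all $t$. The number of customers
present is called the \emph{level}.

\begin{definition}
A symmetric discipline is given by probability vectors
$(\gamma(1,n),\ldots,\gamma(n,n))$, $n\ge1$. At level $n$ the customers occupy
positions $1,\ldots,n$, and the customer in position $l$ receives the share
$\gamma(l,n)$ of the server. An arrival that raises the level to $n$ takes
position $l$ with probability $\gamma(l,n)$. At arrivals and departures the
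other customers keep their relative order.
\end{definition}

LCFS has $\gamma(n,n)=1$, and PS has $\gamma(l,n)=1/n$. We call level $n$
\emph{shared} if $\gamma(l,n)>0$ for at least two positions $l$. If none of the
levels $1,\ldots,b$ is shared, then the newest customer is always the one in
service until the level exceeds $b$, so $P(M\le b)=P(\ML\le b)$.

\begin{definition}
A density $f$ on $(0,\infty)$ is log-concave if it is positive on an open
interval $I$, vanishes outside $I$, and $\log f$ is concave on $I$. It is
completely monotone if $f(x)=\int\mu e^{-\mu x}G(d\mu)$ for a probability
distribution $G$ on $(0,\infty)$.
\end{definition}

Uniform and truncated normal densities are log-concave, as are convolutions of
exponential densities. Hyperexponential densities and the Pareto densities
$\alpha(1+x)^{-\alpha-1}$ are completely monotone.

Number the customers of a busy period $1,\ldots,K$ in order of arrival. Let
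$a(i)$ be the level just after customer $i$ arrives, and $d(i)$ the level just
before it departs. Let $T_n$ be the total time spent at level $n$. Steps from
$n-1$ to $n$ and from $n$ to $n-1$ are equally numerous, so
\begin{equation}\label{cross}
A_n:=\#\{i:a(i)=n\}=\#\{i:d(i)=n\}.
\end{equation}

We now define an \emph{auxiliary queue}, which has the same positions and shares
but in which service requirements depend on the level. Fix $b\ge1$, rates
$\lambda_1,\ldots,\lambda_{b-1}>0$ and $\lambda_b=0$, and measurable functions
$s_n:(0,1)\to(0,\infty)$ such that
\[
\frac1{m_n}:=\int_0^1\frac{dv}{s_n(v)}<\infty,\qquad n=1,\ldots,b.
\]
At level $n$, arrivals occur at rate $\lambda_n$. A customer who raises the
level to $n$ draws a \emph{type} $v\in(0,1)$ with density $m_n/s_n(v)$,
independently of its position, and keeps this type. Its \emph{progress} starts
at 0, and it departs when its progress reaches 1. At level $n$, the progress of
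a customer of type $v$ in position $l$ grows at rate $\gamma(l,n)/s_n(v)$.

Let $Q$ be the law of a busy period of the auxiliary queue. Let $V_i$ be the
type of customer $i$, let $p_{in}$ be the progress it makes at level $n$, and
let $S_i$ be the total server time it receives. Then
\begin{equation}\label{work}
\sum_np_{in}=1,\qquad S_i=\sum_np_{in}s_n(V_i),\qquad
T_n=\sum_ip_{in}s_n(V_i).
\end{equation}
Put $w_1=m_1$ and $w_{n+1}=w_n\lambda_nm_{n+1}$. The next lemma is a product
form of the kind found in Kelly (1979) and Boucherie and van Dijk (1991). We
prove the version that we need.

\begin{lemma}\label{product}
Under $Q$, almost surely $K<\infty$ and no two arrivals or departures coincide.
For $1\le n\le b$, the expected time spent at level $n$ with the vector of types
and progress values in a set $B\subset(0,1)^{2n}$ is $w_n$ times the Lebesgue
measure of $B$. Moreover, if $h/s_n$ is integrable on $(0,1)$, then
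\begin{equation}\label{three}
E_Q\sum_{i:a(i)=n}h(V_i)=E_Q\sum_{i:d(i)=n}h(V_i)=E_Q\sum_ip_{in}h(V_i)
=w_n\int_0^1\frac{h(v)}{s_n(v)}\,dv.
\end{equation}
\end{lemma}

\begin{proof}
Consider the Markov chain of states just after arrivals and departures, where
the empty state is followed by the start of a new busy period. A state at level
$n$ lists the types $v_1,\ldots,v_n$ and the progress values $x_1,\ldots,x_n$ by
position. Write $c_l=\gamma(l,n)/s_n(v_l)$. Let $\nu$ be the measure that gives
mass 1 to the empty state and that, at level $n$, has density $w_nc_l$ on each
face $\{x_l=0\}$ and density $\lambda_nw_n$ in the interior. Its mass at level
$n$ is $w_n/m_n+\lambda_nw_n<\infty$. We claim that $\nu$ is invariant.

Start from $\nu$ and follow the queue until the next event. At level $n$ and for
fixed types, $x$ moves through the unit cube with constant velocity
$(c_1,\ldots,c_n)\ne0$, and an arrival stops it at rate $\lambda_n$. The map
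from a point of the face $\{x_l=0\}$ and an elapsed time to the resulting point
$x$ has Jacobian $c_l$. So at a point whose line of motion entered the cube $t$
time units earlier, the occupation density is
\[
w_ne^{-\lambda_nt}+\int_0^t\lambda_nw_ne^{-\lambda_nu}\,du=w_n.
\]
In the same way, the exit density on the face $\{x_l=1\}$ is $w_nc_l$, and
intersections of two faces receive no mass. Now delete the departing customer,
integrate over its type and sum over $l$. This gives the constant density
$w_n/m_n$ at level $n-1$, which is $\lambda_{n-1}w_{n-1}$ if $n\ge2$ and 1 if
$n=1$. Arrivals at level $n<b$ give the density
\[
\lambda_nw_n\gamma(l,n+1)\frac{m_{n+1}}{s_{n+1}(v_l)}
=w_{n+1}\frac{\gamma(l,n+1)}{s_{n+1}(v_l)}
\]
on the face $\{x_l=0\}$ of level $n+1$. Finally, the empty state gives the
density $w_1/s_1(v_1)$ on the face $\{x_1=0\}$ of level 1. This proves the
claim.

From every state the probability of emptying within $b$ steps is positive, since
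there may be no further arrivals. By Poincar\'e recurrence, almost every path of
the stationary chain returns infinitely often to a set on which this probability
is bounded away from zero. Hence it visits the empty state. The cycle formula of
Kac (1947) now says that $\nu$, which has mass 1 at the empty state, is the
expected occupation measure of the chain between two visits to that state. So
the densities computed above are the expected densities for one busy period.
This gives all the assertions; for the third sum in (\ref{three}), note that it
is the integral of $\sum_lc_lh(v_l)$ over the time spent at level $n$.
\end{proof}

\section{Comparison of symmetric disciplines}

\subsection{Log-concave densities}

Let $S$ have a log-concave density $f$, positive on $I$. Fix $b\ge1$ and define
\begin{equation}\label{z}
z_b=0,\qquad\theta_n=\lambda(1-z_n),\qquad z_{n-1}=Ee^{-\theta_nS},\qquad
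n=b,\ldots,1.
\end{equation}
By (\ref{knr}), $z_0=P(\ML\le b)$. Since $z_{b-1}>z_b$ and
$z\mapsto Ee^{-\lambda(1-z)S}$ is strictly increasing, we have
$0<\theta_1<\cdots<\theta_b$. Define the probability densities
\[
f_n(x)=e^{-\theta_nx}f(x)/z_{n-1},\qquad n=1,\ldots,b,
\]
and let $m_n$ be the mean of $f_n$.

These quantities describe the LCFS busy period conditioned on $\ML\le b$: at
level $n$ the arrival rate becomes $\lambda z_n$ and the service-time density
becomes $f_n$. Under another discipline a customer may be served at several
levels, so no single $f_n$ applies to it. We let it carry a quantile from level
to level. Define $s_n(v)$ by
\[
\int_0^{s_n(v)}\frac{xf_n(x)}{m_n}\,dx=v,\qquad0<v<1.
\]
As $f$ is positive and continuous on $I$, the function $s_n$ is a continuously
differentiable bijection from $(0,1)$ to $I$, and
\begin{equation}\label{quantile}
s_n'(v)=\frac{m_n}{s_n(v)f_n(s_n(v))}>0,\qquad
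\int_0^1\frac{dv}{s_n(v)}=\frac1{m_n}.
\end{equation}
In this subsection $Q$ refers to the auxiliary queue with these functions $s_n$
and with $\lambda_n=\lambda z_n$. We first compare it with the original queue.

\begin{lemma}\label{ratio}
Let $J_i=\sum_np_{in}s_n'(V_i)/s_n(V_i)$. Then $P(M\le b)\ge E_Q\Lambda$, where
\[
\Lambda=z_0\exp\Big(-\sum_{n=1}^b\theta_nT_n\Big)
\prod_{i=1}^K\frac{f(S_i)\,J_i\,s_{a(i)}(V_i)\,s_{d(i)}(V_i)}
{z_{a(i)-1}\,m_{a(i)}}.
\]
\end{lemma}

\begin{proof}
The \emph{record} of a busy period starting at time 0 consists of the times of
its arrivals and departures and the positions at which they occur. Its
\emph{pattern} is the same list of events without the times. We consider finite
records with distinct event times, in which the level never exceeds $b$ and each
event occurs at a position with a positive share. By Lemma \ref{product}, $Q$ is
concentrated on such records. We fix a pattern and compute the density of the
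event times in both queues.

Let $N(t)$ be the level at time $t$ and $t_i$ the departure time of customer
$i$. Let $\gamma_i(t)$ be the share of this customer, taken to be 0 when it is
absent. The original queue produces the record if and only if the arrival times
and positions are as recorded and the service times are
\[
S_i=\int\gamma_i(t)\,dt.
\]
For the auxiliary queue, the last condition is replaced by
\begin{equation}\label{type}
\int\frac{\gamma_i(t)}{s_{N(t)}(V_i)}\,dt=1.
\end{equation}
The derivative of the left side of (\ref{type}) in $V_i$ is negative, and at a
solution it equals $-J_i$. So the event times for which solutions exist form an
open set, on which the $V_i$ are unique and continuously differentiable.

For fixed arrival times, the maps $(t_i)\mapsto(S_i)$ and $(t_i)\mapsto(V_i)$
are one-to-one, because the input of each queue determines its record. Neither
$S_i$ nor $V_i$ depends on departure times later than $t_i$. Hence both Jacobian
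matrices are triangular when customers are listed in order of departure, with
diagonal entries
\[
\frac{\partial S_i}{\partial t_i}=\gamma_i(t_i-),\qquad
\frac{\partial V_i}{\partial t_i}=\frac{\gamma_i(t_i-)}{s_{d(i)}(V_i)J_i}.
\]
Let $C$ be the product of the probabilities of the $K$ arrival positions and of
the $K$ shares $\gamma_i(t_i-)$. In the original queue the record has density
\[
C\lambda^{K-1}e^{-\lambda\sum_nT_n}\prod_{i=1}^Kf(S_i),
\]
and in the auxiliary queue it has density
\[
C\Big(\prod_{i=2}^K\lambda z_{a(i)-1}\Big)e^{-\lambda\sum_nz_nT_n}
\prod_{i=1}^K\frac{m_{a(i)}}{s_{a(i)}(V_i)\,s_{d(i)}(V_i)\,J_i}.
\]
Since $a(1)=1$, the ratio of the two is $\Lambda$. Integrating and summing over
patterns, we see that $E_Q\Lambda$ is the probability, in the original queue, of
a set of records on which $M\le b$.
\end{proof}

\begin{theorem}\label{logconcave}
If $S$ has a log-concave density, then $M\le_{st}\ML$ for every symmetric
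discipline. For a given $b\ge1$, we have $P(M>b)=P(\ML>b)$ if and only if $S$ is
exponential or none of the levels $1,\ldots,b$ is shared.
\end{theorem}

\begin{proof}
By (\ref{work}) and the concavity of $\log f$ and of the logarithm,
\begin{equation}\label{concave}
\log f(S_i)\ge\sum_np_{in}\log f(s_n(V_i)),\qquad
\log J_i\ge\sum_np_{in}\log\frac{s_n'(V_i)}{s_n(V_i)}.
\end{equation}
Put $g_n(v)=\log s_n(v)-\frac12\log(z_{n-1}m_n)$. From (\ref{quantile}) and the
definition of $f_n$,
\[
\log f(s_n(v))+\log\frac{s_n'(v)}{s_n(v)}=\theta_ns_n(v)-2g_n(v).
\]
Adding the inequalities in (\ref{concave}), summing over $i$ and using
(\ref{work}) again, we get
\[
\sum_i\log\big(f(S_i)J_i\big)\ge\sum_n\theta_nT_n-2\sum_i\sum_np_{in}g_n(V_i).
\]
By (\ref{cross}), $\prod_iz_{a(i)-1}m_{a(i)}=\prod_iz_{d(i)-1}m_{d(i)}$.
Therefore $\Lambda\ge z_0e^Y$, where
\[
Y=\sum_i\Big(g_{a(i)}(V_i)+g_{d(i)}(V_i)-2\sum_np_{in}g_n(V_i)\Big).
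\]
A log-concave density is bounded and has a finite mean, so
\[
\int_0^1\frac{|\log s_n(v)|}{s_n(v)}\,dv
=\frac1{m_n}\int_I|\log x|\,f_n(x)\,dx<\infty.
\]
We may thus apply (\ref{three}) with $h=g_n$ for each $n$, and this gives
$E_QY=0$. By Lemma \ref{ratio} and Jensen's inequality,
\begin{equation}\label{chain}
P(M\le b)\ge E_Q\Lambda\ge z_0E_Qe^Y\ge z_0=P(\ML\le b).
\end{equation}

We turn to equality. It holds if no level up to $b$ is shared. It also holds if
$S$ is exponential, since the level is then the same birth-death process under
every symmetric discipline. Conversely, suppose that equality holds and that
some level $n\le b$ is shared. By (\ref{chain}), both inequalities in
(\ref{concave}) are equalities for all customers, $Q$-almost surely.

Fix arrival positions of positive probability for the first $n$ customers.
Whatever their types, these customers all arrive before the first departure with
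positive probability. When they do, some customer $j<n$, determined by the
positions, has a positive share at level $n$. This customer was also served at
level $j$ on arrival, so $p_{jj}>0$ and $p_{jn}>0$. It follows that for almost
every $v$ the function $\log f$ is affine between $s_j(v)$ and $s_n(v)$, and
$s_j'(v)/s_j(v)=s_n'(v)/s_n(v)$. The second property gives $s_n=\kappa s_j$ for
a constant $\kappa$, and $\kappa\ne1$ because $\theta_j\ne\theta_n$. Both
functions have range $I$, so $I=(0,\infty)$. By the first property $\log f$ is
affine between $x$ and $\kappa x$ for almost every $x>0$. Hence it is affine on
$(0,\infty)$, and $S$ is exponential.
\end{proof}

\subsection{Completely monotone densities}

For mixtures of exponential distributions the order is reversed. We use two
standard facts (Lyons and Peres, 2016, Chapter 2). A finite Markov chain with
rates $q(x,y)$ and reversible measure $\pi$ defines an electrical network with
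conductances $\pi(x)q(x,y)$. First, the effective conductance between a state
$o$ and a set $B$ not containing $o$ is $\pi(o)\sum_yq(o,y)$ times the
probability that the chain, on leaving $o$, reaches $B$ before it returns to
$o$. Second, identifying vertices of a network cannot decrease the effective
conductance.

\begin{theorem}\label{monotone}
If $S$ has a completely monotone density, then $\ML\le_{st}M\le_{st}\MP$ for
every symmetric discipline.
\end{theorem}

\begin{proof}
Suppose first that the mixture is finite: with probability $\alpha_j$ a customer
is of class $j$ and has an exponential service time with rate $\mu_j$. This part
of the proof does not use stability. The state of the queue is the word
$x=(x_1,\ldots,x_n)$ that lists the classes by position, and we restrict it to
$n\le b+1$. Let $x\setminus l$ be $x$ with its $l$th letter deleted, and put
$\pi(x)=\prod_l\lambda\alpha_{x_l}/\mu_{x_l}$. Then
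\begin{equation}\label{conductance}
\pi(x\setminus l)\,\lambda\alpha_{x_l}\gamma(l,n)=\pi(x)\,\mu_{x_l}\gamma(l,n).
\end{equation}
So the chain is reversible. Its network has, for each pair $(x,l)$, an edge from
$x$ to $x\setminus l$ with conductance (\ref{conductance}). The effective
conductance between the empty word and the words of length $b+1$ is
$\lambda P(M>b)$.

Now take an LCFS queue in which a customer who raises the level to $n$ also
draws a label $l$ with probability $\gamma(l,n)$. The labels have no effect on
the service. The network of this queue is a tree, and its effective conductance
is $\lambda P(\ML>b)$. The vertex $((j_1,l_1),\ldots,(j_n,l_n))$ is joined to
its parent by an edge with conductance
\[
\pi(j_1,\ldots,j_n)\,\mu_{j_n}\prod_{i=1}^n\gamma(l_i,i).
\]
Map this vertex to the word obtained by inserting $j_1$ at position $l_1$, then
$j_2$ at position $l_2$, and so on. Identify all vertices with the same image.
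Given a word $x$ and labels $l_1,\ldots,l_n$, undoing the insertions shows that
exactly one vertex with these labels has image $x$. This vertex has
$j_n=x_{l_n}$, and its parent has image $x\setminus l_n$. Summing the
conductances over $l_1,\ldots,l_{n-1}$ with $l_n=l$ gives (\ref{conductance}).
The identification therefore turns the tree into the network of the given
discipline, and $P(\ML>b)\le P(M>b)$.

Next identify words that are rearrangements of each other. Let $W$ be the set of
rearrangements of a word of length $n$ that has $y_j$ letters $j$. The measure
$\pi$ is constant on $W$, and any given position holds the letter $j$ in a
fraction $y_j/n$ of the words in $W$. So the edges that delete a letter $j$ from
a word in $W$ have total conductance $\pi(W)\mu_jy_j/n$, whatever $\gamma$ is.
This is the network of the chain that counts the customers of each class under
PS. Hence $P(M>b)\le P(\MP>b)$.

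For a general mixing distribution $G$, choose finitely supported distributions
on $(0,\infty)$ that converge weakly to $G$. The service-time densities converge
pointwise, and hence in $L^1$. We can then couple the queues so that any fixed
number of service times agree with probability tending to 1. A busy period of
the limiting queue contains finitely many customers, so $P(M>b)$ converges under
each of the three disciplines.
\end{proof}

\textbf{Remark } Consider a population with one ancestor, whose members have
independent lifetimes distributed as $S$ and give birth at rate $\lambda$ while
alive. Its size is a time change of the PS busy period (Grishechkin, 1992;
Lambert, Simatos, and Zwart, 2013), so its largest size is distributed as $\MP$.
Its number of generations satisfies (\ref{knr}), and so is distributed as $\ML$.
By Theorems \ref{logconcave} and \ref{monotone}, the largest size is
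stochastically smaller than the number of generations for log-concave lifetime
densities, and stochastically larger for completely monotone ones.

\subsection{General service times}

Under any symmetric discipline the stationary queue length is geometric, so the
expected number of arrivals in a busy period that find $b$ customers is
$\rho^b$. Hence $P(M>b)\le\rho^b$. The next theorem gives the best bound that
depends only on $\rho$ and $b$. For LCFS itself the inequality follows from
Theorem 3.4 of Koole, Nuyens, and Righter (2004).

\begin{theorem}\label{general}
For every service-time distribution and every symmetric discipline,
$M\le_{st}M_D$. For a given $b\ge1$, we have $P(M>b)=P(M_D>b)$ if and only if
$S$ is constant and none of the levels $1,\ldots,b$ is shared.
\end{theorem}

\begin{proof}
Define $z_n$ and $\theta_n$ by (\ref{z}) with $S$ replaced by $m$. Then
$z_{n-1}=e^{-\theta_nm}$, $z_0=P(M_D\le b)$, and
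$0<\theta_1<\cdots<\theta_b$. Let $s$ be the quantile function of the
size-biased distribution $xP(S\in dx)/m$. Take the auxiliary queue with $s_n=s$
for all $n$ and with $\lambda_n=\lambda z_n$. Then $m_n=m$, and the service
times $s(V_i)$ are distributed as $S$. The auxiliary queue thus differs from the
original one only in its arrival rates. The likelihood ratio of the arrivals
gives
\[
P(M\le b)=E_Q\Big[e^{-\sum_n\theta_nT_n}\prod_{i=2}^Kz_{a(i)-1}^{-1}\Big]
=z_0E_Qe^Y,\qquad Y=\sum_{n=1}^b\theta_n(mA_n-T_n).
\]
By Lemma \ref{product}, $E_QT_n=w_n=mE_QA_n$. So $E_QY=0$ and
$P(M\le b)\ge z_0$, with equality if and only if $Y=0$ almost surely under $Q$.

The stated conditions clearly give equality. Conversely, suppose that $Y=0$
almost surely. Given any value of $S_1$, the event $K=1$ has positive
probability, and on it $Y=\theta_1(m-S_1)$. Hence $S=m$ almost surely. Suppose
that a level $n\le b$ is shared, and let $\bar\gamma<1$ be its largest share.
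For $0<\varepsilon<m$, with positive probability $K=n$ and all customers arrive
before time $\varepsilon$. On this event let $U_j=T_j+\cdots+T_n$. The level is
at least $j$ from time $\varepsilon$ until $n-j+1$ services have been completed,
and each remaining service time at time $\varepsilon$ is at least
$m-\varepsilon$. Thus
\[
U_j\ge(n-j+1)m-\varepsilon,\qquad U_n\ge(m-\varepsilon)/\bar\gamma.
\]
With $\theta_0=0$, summation by parts gives
\[
Y=\sum_{j=1}^n(\theta_j-\theta_{j-1})\big((n-j+1)m-U_j\big).
\]
This is negative for small $\varepsilon$, a contradiction.
\end{proof}

The constant service time in Theorem \ref{general} cannot in general be replaced
by $S$, even when $S$ is almost constant.\medskip

\textbf{Example } Let $S$ be bounded, let $b=2$, and let the shares at level 2
be $q$ and $1-q$. Take the auxiliary queue with $s_1=s_2=s$ as in the last proof
and with $\lambda_1=\lambda$. Then $P(M>2)=E_Q(1-e^{-\lambda T_2})$. By Lemma
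\ref{product}, $E_QT_2=\lambda m^2$, and under the normalized occupation measure
at level 2 the remaining service times are independent copies $R_1,R_2$ of a
random variable $R$ with density $P(S>x)/m$. The mean time until the next
departure is
\[
\eta(q)=E\min\Big\{\frac{R_1}q,\frac{R_2}{1-q}\Big\}
=\int_0^\infty P(R>qt)P(R>(1-q)t)\,dt.
\]
Let $\lambda\to0$. From any state, the busy period contains a further arrival
with probability $O(\lambda)$, and given such an arrival its remaining length
has bounded moments. Now $T_2^2/2$ is the integral, over the time at level 2, of
the time still to be spent there. Hence
$E_QT_2^2/2=\lambda m^2(\eta(q)+O(\lambda))$ and $E_QT_2^3=O(\lambda)$, so that
\[
P(M>2)=\rho^2\big(1-\lambda\eta(q)+O(\lambda^2)\big).
\]

Let $S$ take the values 1 and $k$, with $kP(S=k)/m=k^{-3/2}$. Then $R$ is
uniform on $(0,k)$ with probability $k^{-3/2}$ and uniform on $(0,1)$ otherwise.
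As $k\to\infty$, we have $m\to1$, $\mathrm{Var}(S)\to0$, $ER\to1/2$ and
$ER^2\to\infty$. LCFS has $\eta(0)=ER$, and PS has $\eta(1/2)\ge2/3$. For
$0<q\le1/(k+1)$, using $P(R>x)=1-x/m$ on $[0,1]$,
\[
\eta(q)-\eta(0)=\frac q{1-q}\Big(ER-\frac{ER^2}{2m(1-q)}\Big).
\]
Fix a large $k$ and such a $q$. Then $\eta(q)<\eta(0)<\eta(1/2)$, so for small
$\lambda$,
\[
P(\MP>2)<P(\ML>2)<P(M>2).
\]
Thus LCFS is neither the best nor the worst symmetric discipline.
\hfill$\Box$\medskip

We do not know whether PS gives the smallest maximum for every log-concave
density, or whether Theorem \ref{monotone} extends to all log-convex densities.

\section{Numerical Illustrations}

Table \ref{table} gives $P(\ML>b)$, computed from (\ref{knr}), for $m=1$ and
$\lambda=0.9$. The last column states what each row says about $P(M>b)$ under an
arbitrary symmetric discipline. The elementary bound $\rho^b$ is shown for
comparison.

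\begin{table}[h]
\begin{center}
\begin{tabular}{l|cccc|l}
Service time & $b=1$ & $b=2$ & $b=5$ & $b=10$ & Relation to $P(M>b)$\\ \hline
Constant & 0.593 & 0.414 & 0.197 & 0.085 & upper bound for every $S$\\
Gamma, shape 2 & 0.524 & 0.345 & 0.153 & 0.063 & upper bound for this $S$\\
Exponential & 0.474 & 0.299 & 0.126 & 0.051 & exact for this $S$\\
Gamma, shape $1/2$ & 0.402 & 0.238 & 0.094 & 0.037 & lower bound for this $S$\\
\hline
$\rho^b$ & 0.900 & 0.810 & 0.590 & 0.349 &
\end{tabular}
\end{center}
\caption{$P(\ML>b)$ for service times with mean 1; $\lambda=0.9$.}\label{table}
\end{table}

For $b=2$ and two exponential phases, the PS probabilities follow from the
first-step equations on five states. For the gamma distribution with shape 2 and
mean 1, put $u=2/(2+\lambda)$ and $c=u^2(1-u)$. Then
\[
P(\ML\le2)=\frac{u^2}{(1-c)^2}<\frac{u^2(2+c)}{2-3c}=P(\MP\le2),
\]
in agreement with Theorem \ref{logconcave}. At $\lambda=0.9$ the two values are
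0.6546 and 0.6560. For the mixture of exponentials with means $2/3$ and 2 and
weights $3/4$ and $1/4$, they are 0.7320 and 0.7313, in the opposite order, as
Theorem \ref{monotone} requires.

\section*{References}

\begin{description}
\item Asmussen, S. (1998). Extreme value theory for queues via cycle maxima.
\emph{Extremes} 1, 137--168.

\item Boucherie, R.J. (2022). On the cycle maximum of birth-death processes and
networks of queues. arXiv:2205.15929.

\item Boucherie, R.J., and van Dijk, N.M. (1991). Product forms for queueing
networks with state-dependent multiple job transitions. \emph{Adv. Appl. Prob.}
23, 152--187.

\item Dembo, A., and Zeitouni, O. (1998). \emph{Large Deviations Techniques and
Applications}, 2nd edition. Springer.

\item Fralix, B., and Zwart, B. (2011). Time-dependent properties of symmetric
queues. \emph{Queueing Systems} 67, 33--45.

\item Grishechkin, S. (1992). On a relationship between processor-sharing queues
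and Crump--Mode--Jagers branching processes. \emph{Adv. Appl. Prob.} 24,
653--698.

\item Kac, M. (1947). On the notion of recurrence in discrete stochastic
processes. \emph{Bull. Amer. Math. Soc.} 53, 1002--1010.

\item Kella, O., Zwart, B., and Boxma, O. (2005). Some time-dependent properties
of symmetric $M/G/1$ queues. \emph{J. Appl. Prob.} 42, 223--234.

\item Kelly, F.P. (1979). \emph{Reversibility and Stochastic Networks}. Wiley.

\item Koole, G., Nuyens, M., and Righter, R. (2004). The effect of service time
variability on maximum queue lengths in $M^X/G/1$ queues. arXiv:math/0403318.

\item Lambert, A., Simatos, F., and Zwart, B. (2013). Scaling limits via
excursion theory: interplay between Crump--Mode--Jagers branching processes and
processor-sharing queues. \emph{Ann. Appl. Prob.} 23, 2357--2381.

\item Lyons, R., and Peres, Y. (2016). \emph{Probability on Trees and Networks}.
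Cambridge University Press.

\item McCann, R.J. (1997). A convexity principle for interacting gases.
\emph{Adv. Math.} 128, 153--179.

\item Nuyens, M. (2004). The maximum queue length for heavy-tailed service times
in the $M/G/1$ FB queue. \emph{Queueing Systems} 47, 107--116.

\item Righter, R. (1994). Scheduling. In M. Shaked and J.G. Shanthikumar (eds.),
\emph{Stochastic Orders and Their Applications}. Academic Press.
\end{description}

\end{document}
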